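# Imposing Polynomial Constraints by MCMC: Average-Case Mixing Bounds Free of the Penalty and, for Near-Normal Quasi-Posteriors, of the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of simulating a quasi-posterior on $\mathbb R^K$ that is penalized toward $J$ polynomial constraints $g(\theta)=y$ of degree $D$. Each step of our Markov chain solves a polynomial system in $J+1$ unknowns, which we assume is done exactly. Suppose the unpenalized quasi-posterior is at most $B$ times a known normal density outside a set of probability $\delta$. Then $\delta^{-J}(B/\delta)^{3JD+6}$ steps from a cold start give total variation error at most $C(J,D)\delta$, on average over $y=g(\theta^*)$ with $\theta^*$ drawn from the unpenalized quasi-posterior. The bound does not involve the penalty, the dimension or the coefficients of $g$. No rank, curvature or connectedness condition is needed, and the criterion may be discontinuous. For non-normal quasi-posteriors that are positive and can be simulated, the bound is polynomial in $K$ and in a ratio of length scales. Removing the average over $y$ is NP-hard. The proof rests on a dimension-free estimate: the entropy of a polynomial map of a normal vector equals the logarithm of its root mean square Jacobian, up to a constant depending only on $J$ and $D$.

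**Keywords:** penalized estimation, MCMC, Laplace-type estimators, mixing time, Gaussian polynomials

**JEL Codes:** C11, C13, C15, C63

## 1 Introduction

Nonlinear equality constraints are hard to impose when an estimation criterion is nonsmooth. Gallant, Hong, Leung and Li (2020), henceforth GHLL, multiply the quasi-posterior by a kernel that penalizes violations and simulate the result by MCMC. They show that, under a rank condition and rate restrictions on the penalty, its mean and median are asymptotically equivalent to the constrained estimator.

The case for this method is computational, but its running time is not analyzed. A large penalty confines the target to a thin neighborhood of a set that may be curved, nearly singular or disconnected. A random walk must then take very short steps. This leaves open whether a tight constraint is intrinsically expensive, and which features of the constraint determine the expense.

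We show that, for polynomial constraints at typical values, the number of constraints and their degree suffice to bound the cost. If the unpenalized quasi-posterior is close to a known normal distribution, our chain mixes in a number of steps that does not depend on the penalty, the number of parameters or the coefficients of the constraints. It needs no feasible starting point. If the unpenalized quasi-posterior is any positive density that can be simulated, the bound is still free of the penalty and the coefficients. It is then polynomial in the dimension and in the ratio of the density's spread to its smoothness scale.

The word "typical" has a precise meaning. The error is averaged over constraints $g(\theta)=g(\theta^*)$, where $\theta^*$ is drawn from the unpenalized quasi-posterior and is hidden from the sampler. In a Bayesian model this is the expected error when the constraint is true. Some restriction of this kind is necessary, since a single quartic constraint at a prescribed value is NP-hard.

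The chain looks for the constraint set on random $J$-dimensional spheres. It works if the values of $g$ on one sphere fill a fixed share of all the values that $g$ is likely to take. This is not evident when $J\geqslant2$, because different spheres could produce different thin sets. We prove it by passing to complex spheres. A bounded part of one complex sphere attains almost all likely values of $g$, and the real values it attains have controlled volume.

The bounds are exponential in $J$ and $D$, so they concern a few constraints of low degree on many parameters. We count steps in exact arithmetic, do not optimize exponents, and report no simulations.

**Related Literature.** Belloni and Chernozhukov (2009) bound the cost of random walks for the approximately normal, unconstrained quasi-posteriors of Chernozhukov and Hong (2003). Beskos et al. (2018) analyze how random walks slow down on a narrowing ridge. Zappa et al. (2018) and Lelièvre et al. (2023) construct chains on constraint manifolds. Au et al. (2023) and Magnani (2022) design samplers for soft constraints and demonstrate numerically that performance is stable as the constraint tightens. The closest mixing bound we know is that of Tang et al. (2023), which assumes regular local charts and approximate normality of the *constrained* target. We assume neither.

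The components of our sampler are known. They are conditional Monte Carlo (Trotter and Tukey, 1956), random sections of algebraic manifolds (Breiding and Marigliano, 2020), ellipses spanned by normal vectors (Murray et al., 2010), slack variables (Au et al., 2023), and independence chains driven by unbiased weights (Andrieu et al., 2010). Our contribution is the uniform bound.

Nourdin et al. (2013) show that a vector of Gaussian polynomials has a density exactly when its expected Malliavin determinant is positive. Bogachev et al. (2018) and Kane (2017) give quantitative results showing that such a vector is spread out when its Jacobian is not small. Theorem 3 gives the reverse inequality, with the correct power of the Jacobian and a dimension-free constant. To our knowledge it is new. Its proof averages the logarithm of a linear form over hyperplanes, an idea from value distribution theory (e.g. Molzon et al., 1981).

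**Outline.** Section 2 defines the sampler and states the main bound. Section 3 gives the geometric result behind it. Section 4 treats non-normal quasi-posteriors, a prescribed regular constraint, and hardness. Section 5 concludes. Appendix B contains the proofs.

## 2 Penalized Quasi-Posteriors and the Sphere Sampler

Except in section 4.2, the data are held fixed. Let $\nu$ be the unpenalized quasi-posterior, with density
$$p(\theta)\propto\pi_0(\theta)e^{n\hat Q_n(\theta)}1(\theta\in\Theta),\qquad\Theta\subset\mathbb R^K.$$
For a measurable $g:\mathbb R^K\to\mathbb R^J$, a kernel $\kappa$ and a penalty $\lambda\in(0,\infty)$, the target is
$$\Pi_y(d\theta)=\frac{\kappa(\lambda(g(\theta)-y))\,\nu(d\theta)}{z(y)},\qquad z(y)=\int\kappa(\lambda(g(\theta)-y))\,\nu(d\theta).\tag{1}$$
This is the quasi-posterior of GHLL for the constraint $g-y=0$, with $\lambda=\lambda_n\sqrt n$.

**Example 1.** A total mediated effect has the form $g(\theta)=\sum_{i\leqslant K/2}\alpha_i\beta_i$. If $\nu=N(\hat\theta,I/n)$, the linear part of $g$ fluctuates on the scale $|\hat\theta|/\sqrt n$ and the quadratic part on the scale $\sqrt K/n$. With many weak effects the two are comparable, so the constraint cannot be linearized.

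**Example 2.** Let $g=(h,\;h^2+\epsilon k)$ for polynomials $h$ and $k$, with $h$ nonconstant. As $\epsilon\to0$, the covariance of $g$ under a normal law stays nonsingular, while its values collapse onto a parabola and its Jacobian loses rank. Our bounds are uniform in $\epsilon$.

**The sampler.** Fix a polynomial map $\bar g$ of degree at most $D\geqslant1$ and a resolution $\eta>0$. In the leading case $\bar g=g$. Write $\varphi_s$ for the $N(0,s^2I)$ density and $\nabla$ for the Jacobian matrix. The sampler has two versions, which differ in a center $m$, a scale $\tau$ and a ratio $r$:

- In the *normal version*, $m=0$, $\tau=1$ and $r=p(\theta)/\varphi_1(\theta)$.
- In the *local version*, which requires $p>0$ everywhere, $m$ is a fresh draw from $\nu$, $\tau>0$ is fixed and $r=p(\theta)/p(m)$.

The state is a pair $(\theta,Z)$. The chain starts at any $\theta$ with $Z=0$. One step is as follows.

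1. Generate $m$ and independent standard normal matrices $\Xi\in\mathbb R^{K\times(J+1)}$ and $W\in\mathbb R^{J\times(J+1)}$. Put $\theta(c)=m+\tau\Xi c$ and $F(c)=\bar g(\theta(c))-\eta Wc$.
2. Find all $c$ on the unit sphere $\mathbb S\subset\mathbb R^{J+1}$ with $F(c)=y$ and $\mathcal J(c)\equiv|\det[c,\nabla F(c)']|\neq0$.
3. Give each such root the weight
$$a=\frac{r}{\mathcal J}\cdot\frac{\kappa(\lambda(g(\theta)-y))}{\varphi_\eta(\bar g(\theta)-y)},\qquad\theta=\theta(c),\quad\mathcal J=\mathcal J(c).\tag{2}$$
Let $Z'$ be the sum of the weights.
4. If $Z'>0$, accept with probability $\min(1,Z'/Z)$. On acceptance, select a root with probability $a/Z'$ and move to $(\theta(c),Z')$.

**Remark 1.** There are at most $2D^J$ roots, so a step uses at most $2D^J+1$ evaluations of $\hat Q_n$ and none of its derivatives. The coefficients of $F$ can be interpolated from $\binom{J+1+D}{D}$ evaluations of $\bar g$. The size of the system in step 2 does not depend on $K$. The normalizing constant of $p$ cancels.

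Let $e_t(y)$ be the total variation distance between $\Pi_y$ and the law of $\theta$ after $t$ steps. The *average error* is
$$\bar e_t=\int e_t(g(\theta^*))\,\nu(d\theta^*).\tag{3}$$
Throughout, $C$ denotes a positive constant that depends only on $J$ and $D$ and may change between occurrences.

### 2.1 Assumptions

Fix a tolerance $\delta\in(0,1)$. The first assumption covers the $\ell_p$ kernels of GHLL for all $1\leqslant p\leqslant\infty$.

**Assumption 1.** *The kernel is measurable and $e^{-J}1(|u|\leqslant1)\leqslant\kappa(u)\leqslant e^{J-|u|}$.*

The second says that the constraints are polynomial at resolution $\eta$.

**Assumption 2.** *$\eta\geqslant1/(\lambda\delta)$ and $\nu(|g-\bar g|>\eta)\leqslant\delta$.*

For polynomial $g$ it holds with $\bar g=g$ and $\eta=1/(\lambda\delta)$. It also admits Taylor approximations and simulated constraints, at the price of a factor $(\lambda\eta)^J$ below.

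The third compares $\nu$ with a known normal distribution. Affine changes of variable preserve degrees, so we take that distribution to be standard.

**Assumption 3.** *For some $B\geqslant1$, $\nu(p>B\varphi_1)\leqslant\delta$.*

This holds with $B=2$ if $\nu$ is within $\delta/2$ of the normal distribution in total variation. Chernozhukov and Hong (2003) establish such approximations for discontinuous criteria when $\theta$ is identified without the constraints.

### 2.2 Mixing Theory

We first show that the chain has the correct target at every $y$. Define a law $P_y$ for $(\theta,m,\mathcal J)$ as follows. Draw $\theta\sim\Pi_y$. Set $m=0$ in the normal version, and draw $m\sim N(\theta,\tau^2I)$ in the local version. Set
$$\mathcal J=\left|\det\left(\tau\nabla\bar g(\theta)\Xi_*-\eta W_*\right)\right|,\tag{4}$$
where $\Xi_*\in\mathbb R^{K\times J}$ and $W_*\in\mathbb R^{J\times J}$ are independent standard normal matrices. Define $a$ by (2).

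**Theorem 1.** *Let Assumption 1 hold and $z(y)>0$. Either version of the chain has an invariant law with $\theta$-marginal $\Pi_y$. For every $A>0$,*
$$e_t(y)\leqslant4P_y(a>A)+\exp\left(-\frac{t\,z(y)}{CA}\right).\tag{5}$$

The mixing time is therefore governed by the ratio of a typical weight to $z(y)$. Either quantity can be arbitrarily large or small. The main result shows that their ratio is controlled.

**Theorem 2.** *Under Assumptions 1–3, the normal version satisfies*
$$\bar e_t\leqslant C\delta\qquad\text{for all}\quad t\geqslant(\lambda\eta)^J(B/\delta)^{3JD+6}.$$
*In particular, let Assumptions 1 and 3 hold, let $g$ be any polynomial map of degree at most $D$, and take $\bar g=g$ and $\eta=1/(\lambda\delta)$. Then $\delta^{-J}(B/\delta)^{3JD+6}$ steps suffice, for every $K$ and every $\lambda$.*

To prove the result, we compare both parts of the ratio with the root mean square of (4). Anticoncentration of polynomials shows that $\mathcal J$ is rarely much smaller than this number, which bounds the weights above. Theorem 3 shows that the likely constraint values occupy a volume not much larger than the same number, which bounds $z(y)$ below. The number then cancels.

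**Remark 2.** Suppose $\nu$ is a posterior and the true $\theta_0$ is drawn from the prior. Given the data, $\theta_0$ has law $\nu$. Hence (3) is the expected error of a researcher who imposes the true restriction $g(\theta)=g(\theta_0)$. In general, Markov's inequality gives $e_t(g(\theta^*))\leqslant\sqrt\delta$ outside a set of $\nu$-probability $C\sqrt\delta$. The map $g$ itself is arbitrary and is not averaged over.

## 3 The Range of a Polynomial Map

Let $f:\mathbb R^K\to\mathbb R^J$ be a polynomial map of degree at most $D$, let $\xi\sim N(0,I_K)$, and define
$$\Delta(f)^2=E\det\left(\nabla f(\xi)\nabla f(\xi)'\right).$$

**Theorem 3.** *(a) For every $\epsilon\in(0,1)$ there is a compact $S\subset\mathbb R^J$ with*
$$P(f(\xi)\in S)\geqslant1-\epsilon\qquad\text{and}\qquad\operatorname{vol}(S)\leqslant C\epsilon^{-(2JD+4)}\Delta(f).$$
*(b) If $\Delta(f)>0$, then $f(\xi)$ has a density, and its differential entropy differs from $\log\Delta(f)$ by at most $C$.*

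For $J=1$, part (a) follows from the Gaussian Poincaré inequality. For $J\geqslant2$ it cannot be obtained from the covariance matrix. In Example 2, $\Delta$ tends to zero while the covariance stays nonsingular, so $S$ has to follow the parabola.

The proof has three steps. First, the minimum principle shows that a complex algebraic set through a given point meets a random complexified subspace of complementary dimension at a controlled distance. Second, we bound the volume of the real values that a polynomial map takes on a bounded part of a complex sphere. These two steps give a bound with a polynomial loss in the dimension. Third, we apply that bound in the span of finitely many normal draws. The resulting set belongs to a fixed Vapnik–Chervonenkis class, so covering most of the sample implies covering most of the population. This removes $K$.

## 4 Generalizations

### 4.1 Non-Normal Quasi-Posteriors

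Normality can be replaced by two length scales and the ability to draw from $\nu$.

**Assumption 4.** *The density $p$ is positive on $\mathbb R^K$. After an affine change of variables, there are $0<\tau\leqslant\rho$ such that, for $\xi\sim N(0,I_K)$,*
$$\nu(|\theta|>\rho)\leqslant\delta\qquad\text{and}\qquad E\int|p(\theta+\tau\xi)-p(\theta)|\,d\theta\leqslant\delta.$$

Every positive density satisfies this for some $\rho$ and $\tau$, including discontinuous and multimodal ones. If $\log p$ is $\ell$-Lipschitz, as in quantile regression with a Laplace prior, the second condition holds for $\tau\leqslant\delta/\ell$.

**Theorem 4.** *Under Assumptions 1, 2 and 4, the local version satisfies*
$$\bar e_t\leqslant C\delta\qquad\text{for all}\quad t\geqslant(\lambda\eta)^J\left(\frac{\sqrt K\,\rho}{\tau\delta}\right)^{2JD+4}.$$

For polynomial $g$, the first factor can again be taken to be $\delta^{-J}$. Constrained simulation thus reduces, on average over the constraint value, to a number of unconstrained draws that is polynomial in $K$, $\rho/\tau$ and $1/\delta$.

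### 4.2 A Prescribed Regular Constraint

In the large-sample setting of GHLL no average over $y$ is needed. Here $K$ is fixed, $n\to\infty$, and $O_P$ refers jointly to the data and the simulation.

**Theorem 5.** *Let Assumption 1 hold. Let $g$ be $D+1$ times continuously differentiable near $\theta_0$, with $g(\theta_0)=0$ and $\nabla g(\theta_0)$ of rank $J$. Let $\lambda=\lambda_n\sqrt n$ with $1\leqslant\lambda_n=O(n^{D/2})$. Suppose that*

*(i) $\sup_{|\theta-\theta_0|\leqslant M/\sqrt n}|\log p(\theta)-\log p(\theta_0)|=O_P(1)$ for each $M$;*

*(ii) a draw $\theta\sim\Pi_0$ satisfies $\sqrt n(\theta-\theta_0)=O_P(1)$;*

*(iii) a preliminary estimator satisfies $\sqrt n(\tilde\theta-\theta_0)=O_P(1)$.*

*Run the normal version in the coordinates $\sqrt n(\theta-\tilde\theta)$, with $\eta=1/\lambda$ and with $\bar g$ the Taylor polynomial of degree $D$ at $\tilde\theta$. Then $e_{t_n}(0)=o_P(1)$ for every sequence $t_n\to\infty$.*

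Condition (i) follows from local asymptotic normality at an interior point when the prior is continuous and positive. Condition (ii) is part of the conclusion of Theorem 4 of GHLL. Neither requires identification off the constraint set.

### 4.3 Exceptional Constraint Values

Without regularity, the average in Theorem 2 cannot be replaced by a supremum for any polynomial-time algorithm.

**Theorem 6.** *Let $\nu=N(0,I_K)$, $J=1$, $D=4$ and $\kappa(u)=1(|u|\leqslant1)$. Unless $\mathrm{NP}\subset\mathrm{BPP}$, no randomized algorithm samples within total variation $1/2$ of $\Pi_0$, for all rational $(g,\lambda)$ with $z(0)>0$, in time polynomial in the input length.*

The hard instance is a sum of squares constrained to its minimum. The asset pricing constraints of GHLL are also sums of squares set to zero, and Theorems 2, 4 and 5 give no bound for them.

## 5 Conclusion

A fixed number of polynomial constraints of fixed degree can be imposed, at typical values, in a number of MCMC steps that does not grow with the penalty. For near-normal quasi-posteriors that number does not grow with the dimension either. Curvature, near redundancy and disconnectedness do not enter the bounds. The best exponents, and a dimension-free version for log-concave quasi-posteriors, remain open.

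## A Commonly used symbols

| Symbol | Meaning |
|---|---|
| $K,\ J,\ D$ | number of parameters, number of constraints, degree |
| $\nu,\ p$ | unpenalized quasi-posterior and its density |
| $\Pi_y,\ z(y)$ | penalized quasi-posterior and its normalizing constant |
| $\bar g,\ \eta$ | working polynomial and resolution |
| $a,\ \mathcal J$ | weight and Jacobian of a root |
| $e_t(y),\ \bar e_t$ | error at $y$ and average error |
| $\mathbb S,\ \omega$ | unit sphere of $\mathbb R^{J+1}$ and its surface area |
| $c'$ | transpose, without conjugation for complex vectors |

## B Proofs

We use the following standard facts.

**(F1)** A system of $k$ real polynomial equations in $k$ unknowns has at most as many nondegenerate solutions as the product of the degrees (Bézout).

**(F2)** If $P\not\equiv0$ is a polynomial of degree at most $k$ in a standard normal vector of any dimension, then $\Pr(|P|\leqslant\epsilon\|P\|_2)\leqslant C_0k\epsilon^{1/k}$ for an absolute constant $C_0$ (Carbery and Wright, 2001, Theorem 8).

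**(F3)** A family of sets defined by one first-order formula over the real field, with real parameters, has finite VC dimension $V$ (Stengle and Yukich, 1989). The empirical measure $\hat\mu$ of $M$ independent draws from any $\mu$ then satisfies $E\sup_S|\hat\mu(S)-\mu(S)|\leqslant C_0\sqrt{V/M}$ (van der Vaart and Wellner, 1996, sections 2.6 and 2.14).

**(F4)** Through each point of the common zero set of $k$ polynomials on $\mathbb C^{k+1}$ passes a nonconstant holomorphic disc contained in that set. The critical values of a polynomial map from a smooth complex affine variety to $\mathbb C^J$ lie in a proper algebraic subset (Chirka, 1989; Mumford, 1976).

**(F5)** Let $\Lambda$ be a matrix with $J$ rows. If $\Xi_*$ is standard normal with $J$ columns, then $E\det(\Lambda\Xi_*)^2=J!\det(\Lambda\Lambda')$. If $O$ has $J$ orthonormal columns, then $\det(\Lambda O)^2\leqslant\det(\Lambda\Lambda')$.

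**Proof of Theorem 1.** We first show that, for measurable $\psi\geqslant0$,
$$E\sum_{\text{roots }c}a(c)\,\psi(\theta(c),m,\mathcal J(c))=\omega\,z(y)\,E_y\psi(\theta,m,\mathcal J).\tag{6}$$
Write $c=(c_0,\dots,c_J)$ and let $W_0,\dots,W_J$ be the columns of $W$. Almost surely no root has $c_0=0$. Indeed, such a root has some $c_i\neq0$, and solving for $W_i$ places $W_i$ in a smooth image of a $(J-1)$-dimensional manifold.

Condition on everything except $W_0$. For $c_0\neq0$, write $F(c)-y=\eta c_0(\Psi(c)-W_0)$, where $\Psi$ does not involve $W_0$. At a root, $\mathcal J$ equals $(\eta|c_0|)^J$ times the Jacobian of $\Psi$ on $\mathbb S$. By the area formula, for $\chi\geqslant0$,
$$E_{W_0}\sum_{\text{roots}}\frac{\chi(c,W_0)}{\mathcal J(c)}=\int_{\mathbb S}\chi(c,\Psi(c))\,1(\mathcal J\neq0)\,\frac{\varphi_1(\Psi(c))}{(\eta|c_0|)^J}\,dc.$$
The last fraction is the density of $\eta Wc$ at $\bar g(\theta(c))-y$, given $W_1,\dots,W_J$. Integrating over these columns therefore gives $\varphi_\eta(\bar g(\theta(c))-y)$ times a conditional expectation given $Wc$.

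For fixed $c$, the restrictions of $\Xi$ and $W$ to $c^\perp$ are standard normal and independent of $(\Xi c,Wc)$. So $\mathcal J(c)$ has the conditional law (4) and is almost surely nonzero. The factor $\varphi_\eta$ cancels against the denominator in (2). Finally, $r\,\varphi_\tau(\theta-m)$ times the law of $m$ equals $p(\theta)$ times the conditional law of $m$ under $P_y$. This proves (6).

The chain is an independence Metropolis chain with weight $Z'$. Its invariant law $P^*$ is the proposal law tilted by $Z'/EZ'$. By (6), $EZ'=\omega z(y)$, and under $P^*$ the selected root has law $P_y$. This proves the first claim.

Let $\epsilon=P_y(a>A)$. We may assume $\epsilon\leqslant1/4$. Put $b=4D^JA$. By (F1) there are at most $2D^J$ roots, so on $\{Z'>b\}$ the roots with $a>A$ carry at least half of the weight. Hence $P^*(Z>b)\leqslant2\epsilon$.

Couple our chain with a stationary one, started at weight $Z_0^*$, by using the same proposals, selections and uniform variables (as in Corcoran and Tweedie, 2002). Any proposal that the stationary chain rejects has weight below $Z_0^*$. Until the stationary chain first accepts, our chain therefore has $Z\leqslant Z_0^*$. At that time it accepts too, and the chains agree afterward. If $Z_0^*\leqslant b$, each step is accepted with probability at least
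$$E[Z'1(Z'\leqslant b)]/b\geqslant(1-2\epsilon)\,\omega z(y)/b\geqslant\omega z(y)/(2b).$$
This gives (5). ∎

Theorem 3 requires three lemmas.

**Lemma B.1.** *Let $X\subset\mathbb C^M$ be the common zero set of $k$ polynomials, and suppose it contains a real unit vector $x$. Let $U\in\mathbb R^{M\times k}$ be standard normal. For $R>0$, with probability at least $1-C_0/R$ there is $t\in\mathbb C^k$ with $|t|\leqslant R$ and $Ut\in X$. Here $C_0$ is an absolute constant.*

**Proof.** We may assume $R>1$. Write $U=U_\perp+xs'$, where $s=U'x$ is standard normal and independent of $U_\perp$. Condition on $U_\perp$ and define
$$\Gamma=\{w=(t,\zeta)\in\mathbb C^{k+1}:\ U_\perp t+\zeta x\in X,\ |w|\leqslant R\},\qquad\ell_s(w)=\zeta-s't.$$
The set $\Gamma$ is compact and contains $(0,1)$. If $\ell_s$ vanishes at some $(t,\zeta)\in\Gamma$, then $Ut\in X$.

The set of $s$ for which $\ell_s$ has no zero on $\Gamma$ is open. Let $\mathcal B$ be a compact subset of it with probability $\beta>0$. It suffices to show $\beta\leqslant C_0/R$. The function
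$$u(w)=E\left[\log|\ell_s(w)|\;\middle|\;s\in\mathcal B\right]$$
is pluriharmonic near $\Gamma$, and $u(0,1)=0$.

For $\epsilon>0$, the function $-u+\epsilon|w|^2$ is subharmonic and nowhere locally constant on each nonconstant holomorphic disc. By (F4), its maximum over $\Gamma$ is attained where $|w|=R$. Letting $\epsilon\to0$ gives a point $w\in\Gamma$ with $|w|=R$ and $u(w)\leqslant0$.

At this point, the real or the imaginary part of $\ell_s(w)$ is $N(\mu_1,\sigma_1^2)$ with $\mu_1^2+\sigma_1^2\geqslant R^2/2$. Either $\sigma_1\geqslant R/2$ or $|\mu_1|\geqslant R/2$. In both cases its law on $[-R/4,R/4]$ has density at most an absolute constant times $1/R$. Hence, for an absolute $C_1$,
$$P(|\ell_s(w)|\leqslant v)\leqslant C_1v/R\qquad\text{for all }v>0.$$
The $q$th quantile of $|\ell_s(w)|$ is thus at least $Rq/C_1$, and
$$0\geqslant u(w)\geqslant\frac1\beta\int_0^\beta\log\frac{Rq}{C_1}\,dq=\log\frac{R\beta}{eC_1}.$$
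So $\beta\leqslant eC_1/R$. ∎

For a polynomial map $G:\mathbb R^{J+1}\to\mathbb R^J$ of degree at most $D$, define
$$\mathcal Q=\{c\in\mathbb C^{J+1}:c'c=1\},\qquad S(G,R)=\mathbb R^J\cap\{G(c):c\in\mathcal Q,\ |c|\leqslant R\},$$
and let $j_G(c)=\det[c,\nabla G(c)']$. The set $S(G,R)$ is compact.

**Lemma B.2.** *For $R\geqslant1$, $\operatorname{vol}S(G,R)\leqslant CR^{JD+2}\|j_G\|_{L^2(\mathbb S)}$.*

**Proof.** The tangent space of $\mathcal Q$ at $c$ is $\{h:c'h=0\}$. The holomorphic form $\sigma(h_1,\dots,h_J)=\det[c,h_1,\dots,h_J]$ does not vanish on it. The product $[c,\nabla G']'[c,h_1,\dots,h_J]$ has first row $(1,0,\dots,0)$. Taking determinants gives
$$dG_1\wedge\dots\wedge dG_J=j_G\,\sigma\quad\text{on }\mathcal Q.$$
So the zeros of $j_G$ are the critical points of $G$ on $\mathcal Q$. By (F4), their images meet $\mathbb R^J$ in a null set.

Where $j_G\neq0$, the map $c\mapsto(c'c,G(c))$ is locally biholomorphic. Hence
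$$\mathcal Z=\{c\in\mathcal Q:\ j_G(c)\neq0,\ \operatorname{Im}G(c)=0\}$$
is a real $J$-dimensional manifold in $\mathbb R^{2J+2}$. It is cut out regularly by two equations of degree 2 and $J$ equations of degree at most $D$. Let $\mathcal Z_R$ be its part with $|c|\leqslant R$. The area formula gives
$$\operatorname{vol}S(G,R)\leqslant\sup_{\mathcal Z_R}|j_G|\int_{\mathcal Z_R}|\sigma|.\tag{7}$$

In real coordinates, $\sigma$ is a sum of $(J+1)2^J$ coordinate forms $dx_I$ with coefficients of modulus at most $R$. Each regular preimage of a point under the projection $x_I:\mathcal Z\to\mathbb R^J$ is a nondegenerate solution of a square system. By (F1) there are at most $4D^J$ of them. Therefore $\int_{\mathcal Z_R}|dx_I|\leqslant4D^J(2R)^J$, and the integral in (7) is at most $CR^{J+1}$.

Every $c\in\mathcal Q$ can be written as $c=u_1\cosh s+iu_2\sinh s$ with $u_1,u_2$ real and orthonormal. If $|c|\leqslant R$, then $e^{|s|}\leqslant\sqrt2R$. The function $\alpha\mapsto j_G(u_1\cos\alpha+u_2\sin\alpha)$ is a trigonometric polynomial of degree at most $k=J(D-1)+1$. Its coefficients are bounded by $\sup_{\mathbb S}|j_G|$. Evaluating at $\alpha=is$ and using the equivalence of norms on polynomials of degree $k$ restricted to $\mathbb S$,
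$$|j_G(c)|\leqslant CR^k\sup_{\mathbb S}|j_G|\leqslant CR^k\|j_G\|_{L^2(\mathbb S)}.$$
The lemma follows because $k+J+1=JD+2$. ∎

**Lemma B.3.** *Let $G:\mathbb R^M\to\mathbb R^J$ be a polynomial map of degree at most $D$, with $M\geqslant J+1$. Let $O=[o_0,\dots,o_J]$ be a uniformly distributed orthonormal frame in $\mathbb R^M$, and let $S_O=S(G\circ O,R)$ with $R\geqslant1$. Then, for every real unit vector $x$,*
$$P(G(x)\notin S_O)\leqslant C\sqrt M/R,\tag{8}$$
$$E\operatorname{vol}(S_O)\leqslant CR^{JD+2}\left(E\det\left(\nabla G(o_0)[o_1,\dots,o_J]\right)^2\right)^{1/2}.\tag{9}$$

**Proof.** Apply Lemma B.1 to $X=\{w:G(w)=G(x),\ w'w=1\}$, with $k=J+1$. Write $U=OT$, where $T=(U'U)^{1/2}$ is independent of $O$. If $Ut\in X$, then $c=Tt$ lies in $\mathcal Q$ and $G(Oc)=G(x)$.

With probability at least $1/2$, $\|T\|\leqslant\sqrt{2kM}$. On that event, $G(x)\notin S_O$ implies that no $t$ with $|t|\leqslant R/\sqrt{2kM}$ has $Ut\in X$. Lemma B.1 and the independence of $O$ and $T$ give (8).

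By rotation invariance, for each $c\in\mathbb S$ the variable $j_{G\circ O}(c)^2$ has the law of the squared determinant in (9). Now apply Lemma B.2 and Jensen's inequality. ∎

**Proof of Theorem 3.** (a) Let $\mu$ be the law of $f(\xi)$. Let $\Upsilon\in\mathbb R^{K\times M}$ be standard normal, and put $G(x)=f(\Upsilon x)$. The values of $G$ at the $M$ coordinate vectors are independent draws from $\mu$. Let $\hat\mu$ be their empirical measure.

Apply Lemma B.3 conditionally on $\Upsilon$, with $R=M$. By (8), $E\hat\mu(S_O^c)\leqslant C/\sqrt M$.

The set $S_O$ always belongs to the family of all sets $S(\tilde G,\tilde R)$, where $\tilde G$ has $J+1$ variables and degree at most $D$. This family is defined by one formula that depends only on $J$ and $D$. Its parameters are $\tilde R$ and the coefficients of $\tilde G$. By (F3),
$$E\mu(S_O^c)\leqslant C/\sqrt M.$$
The matrix $\Upsilon O$ is standard normal. So (9), Jensen's inequality and (F5) give
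$$E\operatorname{vol}(S_O)\leqslant CM^{JD+2}\Delta(f).$$
By Markov's inequality, some realization satisfies both bounds with $3C$ in place of $C$. Take $M=\lceil C\epsilon^{-2}\rceil$ with $C$ large.

(b) Write $\Delta=\Delta(f)$ and $\mathcal J=|\det(\nabla f(\xi)\Xi_*)|$. The determinant is a polynomial of degree at most $JD$ in $(\xi,\Xi_*)$, with $L^2$ norm $\sqrt{J!}\,\Delta$. By (F2), $P(\mathcal J<\epsilon^{JD}\Delta)\leqslant C\epsilon$.

For each $c\in\mathbb S$, the pair $(f(\Xi c),|j_{f\circ\Xi}(c)|)$ has the law of $(f(\xi),\mathcal J)$. Averaging over $c$ and using the area formula with (F1), every Borel set $Y$ satisfies $P(f(\xi)\in Y,\ \mathcal J\geqslant s)\leqslant C\operatorname{vol}(Y)/s$. Thus
$$\mu(Y)\leqslant C\epsilon+C\epsilon^{-JD}\operatorname{vol}(Y)/\Delta\qquad\text{for all }\epsilon>0.$$
In particular $\mu$ has a density $q$. The set $Y=\{q\Delta>s\}$ has volume at most $\Delta/s$, so
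$$\mu(q\Delta>s)\leqslant Cs^{-1/(JD+1)}.$$
In the other direction, (a) gives $\mu(q\Delta<1/s)\leqslant\epsilon+C\epsilon^{-(2JD+4)}/s$. For $s>1$ and $\epsilon=s^{-1/(2JD+5)}$, this is at most $Cs^{-1/(2JD+5)}$. Integrating the two tails yields $\int|\log(q\Delta)|\,d\mu\leqslant C$. ∎

The next lemma converts a volume bound into a mixing bound. Define $P_\nu$ in the same way as $P_y$, but with $\theta\sim\nu$.

**Lemma B.4.** *Let Assumptions 1 and 2 hold. Let $v\in\mathbb R^J$ be standard normal or uniform on the unit ball, independent of $\theta$. Suppose a Borel set $S$ and a number $H$ satisfy*
$$P_\nu(\bar g(\theta)-\eta v\notin S)\leqslant2\delta\qquad\text{and}\qquad P_\nu(r/\mathcal J>H)\leqslant C\delta.$$
*Then $\bar e_t\leqslant C\delta+C(\lambda\eta)^JH\operatorname{vol}(S)/(t\delta)$.*

**Proof.** Let $\mu$ be the law of $g$ under $\nu$. Partition $\mathbb R^J$ into congruent cubes of diameter $1/\lambda$. By Assumption 1,
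$$z(y)\geqslant e^{-J}\mu(Q)\quad\text{for every cube }Q\text{ and }y\in Q.\tag{10}$$
In particular $z>0$ $\mu$-almost everywhere.

We first bound the weights. For every $y'$, (10) gives
$$\int\frac{(1+\lambda|y'-y|)\,\kappa(\lambda(y'-y))}{z(y)}\,\mu(dy)\leqslant e^{2J}\sum_Q\sup_{y\in Q}\,(1+\lambda|y'-y|)e^{-\lambda|y'-y|}\leqslant C.$$
Draw $y\sim\mu$, and then $(\theta,m,\mathcal J)\sim P_y$. Taking $y'=g(\theta)$ in the display shows two things. The marginal law of $(\theta,m,\mathcal J)$ is at most $CP_\nu$, and $E\lambda|g(\theta)-y|\leqslant C$.

Since $\lambda\eta\geqslant1/\delta$, the three inequalities
$$r/\mathcal J\leqslant H,\qquad|g(\theta)-\bar g(\theta)|\leqslant\eta,\qquad|g(\theta)-y|\leqslant\eta$$
hold together outside an event of probability $C\delta$. They imply $a\leqslant A\equiv C\eta^JH$. Hence
$$\int P_y(a>A)\,\mu(dy)\leqslant C\delta.\tag{11}$$

We next bound $z(y)$ below. Let $Y=\{u:P(u-\eta v\in S)\geqslant1/2\}$. By Markov's inequality, $\nu(\bar g\notin Y)\leqslant4\delta$. So the closed $\eta$-neighborhood of $Y$ has $\mu$-probability at least $1-5\delta$.

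Choose $C_2\geqslant1$, depending on $J$, with $P(|v|>C_2)\leqslant1/4$. Because $v$ has a bounded density, the ball of radius $C_2\eta$ about any $u\in Y$ meets $S$ in volume at least $\eta^J/C$. A maximal $3C_2\eta$-separated subset of $Y$ therefore has at most $C\operatorname{vol}(S)/\eta^J$ points. As $\lambda\eta\geqslant1$, the $\eta$-neighborhood of $Y$ meets at most
$$N=C\lambda^J\operatorname{vol}(S)$$
cubes. Those among them with $\mu(Q)<\delta/N$ have total mass at most $\delta$. By (10), $z(y)\geqslant e^{-J}\delta/N$ outside a set of $\mu$-probability $6\delta$.

Insert this bound and (11) into (5), and use $e^{-x}\leqslant1/x$. ∎

**Proof of Theorem 2.** Put $\epsilon=\delta/B$. By Assumption 3, an event that has probability $\alpha$ when $\theta$ is standard normal has probability at most $B\alpha+\delta$ when $\theta\sim\nu$.

Apply Theorem 3(a) to the polynomial map $f(\theta,v)=\bar g(\theta)-\eta v$ on $\mathbb R^{K+J}$. Here $\Delta=\Delta(f)\geqslant\eta^J>0$. We obtain $S$ with
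$$P_\nu(\bar g(\theta)-\eta v\notin S)\leqslant2\delta,\qquad\operatorname{vol}(S)\leqslant C\epsilon^{-(2JD+4)}\Delta.$$
When $\theta$ is standard normal, the determinant in (4) is a Gaussian polynomial of degree at most $JD$. By (F5) its $L^2$ norm is $\sqrt{J!}\,\Delta$. So (F2) gives $P_\nu(\mathcal J<\epsilon^{JD}\Delta)\leqslant C\delta$. Also $P_\nu(r>B)\leqslant\delta$.

Lemma B.4 therefore applies with $H=B/(\epsilon^{JD}\Delta)$. The factors of $\Delta$ cancel, leaving
$$\bar e_t\leqslant C\delta+C(\lambda\eta)^J\epsilon^{-(3JD+5)}/t.$$
For $t\geqslant(\lambda\eta)^J\epsilon^{-(3JD+6)}$, this is at most $C\delta$. ∎

**Proof of Theorem 4.** Put $L=\sqrt K\rho/(\tau\delta)$, so that $\delta L\geqslant1$. Let $\Lambda(\theta)=[\tau\nabla\bar g(\theta),\,-\eta I_J]$, and define
$$\Delta_*^2=\max_{|\theta|\leqslant2\rho}\det\left(\Lambda(\theta)\Lambda(\theta)'\right)>0.$$

We first construct $S$. On $\mathbb R^K\times\mathbb R^J\times\mathbb R$, let
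$$G(x_1,x_2,x_3)=\bar g(2\rho x_1)-(2\rho\eta/\tau)x_2.$$
If $|\theta|\leqslant\rho$ and $|v|\leqslant1$, the vector $(\theta,\tau v)/(2\rho)$ can be completed by a last coordinate to a unit vector $x$. Then $G(x)=\bar g(\theta)-\eta v$. By (F5), the determinant in (9) has modulus at most $(2\rho/\tau)^J\Delta_*$.

Apply Lemma B.3 with $M=K+J+1$ and $R=C\sqrt K/\delta$ for a large $C$. Integrate (8) over $\theta\sim\nu$ and over $v$ uniform on the unit ball, and use Markov's inequality. This gives $S$ with
$$P_\nu(\bar g(\theta)-\eta v\notin S)\leqslant2\delta,\qquad\operatorname{vol}(S)\leqslant C(\sqrt K/\delta)^{JD+2}(\rho/\tau)^J\Delta_*\leqslant CL^{JD+2}\Delta_*.$$

We next construct $H$. Under $P_\nu$, the pair $(\theta,m)$ has density $p(\theta)\varphi_\tau(\theta-m)$. By Assumption 4, this is within $\delta$ in $L^1$ of $p(m)\varphi_\tau(\theta-m)$. On $\{r>2\}$ we have $p(\theta)\leqslant2|p(\theta)-p(m)|$, so $P_\nu(r>2)\leqslant2\delta$.

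Let $P$ be a polynomial of degree at most $k$ on $\mathbb R^K$, and let $h_\alpha$ be the normalized Hermite polynomials. For $0<s<1$, Cauchy–Schwarz and Mehler's formula give
$$P(x)^2\leqslant\|P\|_2^2\,s^{-k}\sum_\alpha s^{|\alpha|}h_\alpha(x)^2=\|P\|_2^2\,s^{-k}(1-s^2)^{-K/2}e^{s|x|^2/(1+s)}.$$
Taking $s=(1+K+|x|^2)^{-1}$ yields
$$P(x)^2\leqslant e^2(1+K+|x|^2)^k\|P\|_2^2.\tag{12}$$

Now work under the density $p(m)\varphi_\tau(\theta-m)$, so that $\theta=m+\tau\xi$, and condition on $m$ with $|m|\leqslant\rho$. Apply (12) to the determinant in (4), viewed as a polynomial in $\xi$. Take $x=(\theta_{\max}-m)/\tau$, where $\theta_{\max}$ attains $\Delta_*$, so that $|x|\leqslant3\rho/\tau$. Averaging over $\Xi_*$ and $W_*$ and using (F5),
$$\Delta_*\leqslant C(\delta L)^{JD}\,E[\mathcal J^2\mid m]^{1/2}.$$
By (F2), the event $\mathcal J<L^{-JD}\Delta_*$ has conditional probability at most $C\delta$. The event $|m|>\rho$ and the change of density each cost at most $\delta$. So its $P_\nu$-probability is also at most $C\delta$.

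Lemma B.4 applies with $H=2L^{JD}/\Delta_*$ and gives
$$\bar e_t\leqslant C\delta+C(\lambda\eta)^JL^{2JD+3}/t.$$
The claim follows because $1/L\leqslant\delta$. ∎

**Proof of Theorem 5.** Work in the coordinates $h=\sqrt n(\theta-\tilde\theta)$. Multiplying $p$ by a constant multiplies $a$ and $z(0)$ by that constant, so we may take $p=1$ at $\theta_0$.

By the rank condition, $g$ can be completed to a smooth coordinate system near $\theta_0$. Changing to these coordinates and using Assumption 1 gives, for large $n$ and each $M$,
$$\int_{|\theta-\theta_0|\leqslant1/\sqrt n}\kappa(\lambda g)\,dh\geqslant c_1\lambda_n^{-J},\qquad\int_{|\theta-\theta_0|\leqslant M/\sqrt n}\lambda|g|\,\kappa(\lambda g)\,dh=O(\lambda_n^{-J}),$$
where $c_1>0$ does not depend on $n$. With (i), the first bound gives $1/z(0)=O_P(\lambda_n^J)$. With (i) and (ii), the second then gives $\lambda|g(\theta)|=O_P(1)$ for $\theta\sim\Pi_0$.

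By Taylor's theorem, $\lambda|g(\theta)-\bar g(\theta)|=O_P(\lambda n^{-(D+1)/2})=O_P(1)$. Hence $1/\varphi_\eta(\bar g(\theta))=O_P(\lambda^{-J})$. Conditions (i)–(iii) give $r=O_P(1)$. Finally,
$$n^{J/2}\mathcal J=\left|\det\left((\nabla g(\theta_0)+o_P(1))\Xi_*-W_*/\lambda_n\right)\right|.$$
Given the data and $\theta$, the columns of this matrix are independent normal vectors. With probability tending to one their covariance is bounded below, so $1/\mathcal J=O_P(n^{J/2})$.

It follows that $a=O_P(\lambda_n^{-J})$ and $a/z(0)=O_P(1)$. Apply (5) with $A=z(0)\sqrt{t_n}$. ∎

**Proof of Theorem 6.** The NP-complete partition problem asks, for a nonzero $b\in\mathbb Z^K$, whether $b's=0$ for some $s\in\{-1,1\}^K$. Put
$$g(\theta)=\sum_{i=1}^K(\theta_i^2-1)^2+(b'\theta)^2,\qquad\lambda=16\|b\|_1^2.$$
If a solution exists, $g$ vanishes there, so $z(0)>0$. Every point in the support of $\Pi_0$ has $g(\theta)\leqslant1/\lambda$. For $s=\operatorname{sign}(\theta)$ we then have $|\theta_i-s_i|\leqslant|\theta_i^2-1|\leqslant\lambda^{-1/2}$, and
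$$|b's|\leqslant(1+\|b\|_1)\lambda^{-1/2}<1.$$
Since $b's$ is an integer, it is zero. Run the supposed sampler for its polynomial time bound, round its output and verify the result. This finds a solution with probability at least $1/2$ whenever one exists, and never accepts otherwise. ∎
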